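# A Short Proof of Robustness for Minimum Distance Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-distance summaries protect a pretrained neural posterior estimator against outliers by choosing its input to minimize a maximum mean discrepancy. The main guarantee of Khoo, Prangle, Liu and Beaumont (2026) bounds the derivative of the posterior Kullback–Leibler divergence under point contamination. Their proof imports an influence function formula and a stability theorem for Bayesian inverse problems. We give a proof that needs neither. It compares the objective at two points, applies $\log u\le u-1$, and passes to the limit by dominated convergence. The conclusion is sharper: the derivative exists and is zero. We also make explicit a non-degeneracy condition on which the original argument relies, and show by example that the theorem fails without it.

## 1. Introduction

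In simulation-based inference, a neural posterior estimator is trained on simulated data and then queried at a summary statistic of the observations. A few outliers can corrupt this summary, and with it the posterior. Khoo et al. (2026) therefore query the estimator at a *minimum-distance summary* (MDS). This is the summary whose conditional data distribution is closest to the observations in maximum mean discrepancy (MMD).

Their robustness result, Theorem 4.1, says that contamination changes the posterior at a bounded initial rate in Kullback–Leibler (KL) divergence, wherever the contamination is placed. Their proof, the only one we know of, has three stages:

1. Bound the influence function of the summary, following Briol et al. (2019) and using a formula from Dawid and Musio (2014).
2. Transfer this bound to the log-likelihood.
3. Apply a posterior stability theorem of Sprungk (2020), after localizing its constant.

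In this work we use the fact that the first-order terms of the KL divergence cancel. The derivative is then zero at each contamination point, so the supremum over these points needs no uniform estimate. All we need to know about the summary is that contamination of mass $\epsilon$ moves it by $O(\epsilon)$. This follows from its definition as a minimizer, without differentiating it. The resulting proof uses only calculus and dominated convergence.

## 2. Background

**Notation.** We follow Khoo et al. (2026). The parameter $\theta\in\Theta$ has prior $\mu$, observations lie in $\mathcal X\subseteq\mathbb R^{d_x}$, and summaries lie in $\mathcal S\subseteq\mathbb R^{d_s}$. Each $s\in\mathcal S$ determines a posterior $\mathbb P_{\theta|s}$ and a data distribution $\mathbb P_{x|s}$ with density $p_s$. Either family may be a learned approximation.

### 2.1 Minimum Distance Summaries

For a bounded positive definite kernel $k$ and a target distribution $\mathbb Q$, the MDS is

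$$
s^*(\mathbb Q)\in\arg\min_{s\in\mathcal S}\mathrm{MMD}(\mathbb P_{x|s},\mathbb Q).
$$

As in the original paper, minimizers are assumed to exist. Define the kernel score

$$
\xi_y(s)=\mathrm{MMD}^2(\mathbb P_{x|s},\delta_y)
=k(y,y)-2\int k(y,z)p_s(z)\,dz+\iint k(z,z')p_s(z)p_s(z')\,dz\,dz'.
$$

Up to a constant independent of $s$, the squared MMD to $\mathbb Q$ equals

$$
F(s)=\int\xi_z(s)\,\mathbb Q(dz).
$$

### 2.2 Contamination

Fix $\mathbb Q$. For $y\in\mathcal X$ and $\epsilon\in[0,1]$, put

$$
\mathbb Q_{\epsilon,y}=(1-\epsilon)\mathbb Q+\epsilon\delta_y,
\qquad s_\epsilon=s^*(\mathbb Q_{\epsilon,y}),
$$

suppressing the dependence of $s_\epsilon$ on $y$. Thus $s_0=s^*(\mathbb Q)$, and

$$
s_\epsilon\ \text{ minimizes }\ (1-\epsilon)F+\epsilon\,\xi_y. \tag{1}
$$

The *influence function* is $\mathrm{IF}(y;\mathbb Q)=\lim_{\epsilon\downarrow0}(s_\epsilon-s_0)/\epsilon$, when this limit exists in $\mathbb R^{d_s}$. All derivatives at $\epsilon=0$ are one-sided.

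## 3. Theory

### 3.1 Robustness

**Theorem 3.1.** *Let $\mathbb Q$ be a probability distribution on $\mathcal X$. Under Assumptions 1–10 of Appendix A.1,*

$$
\frac{d}{d\epsilon}\mathrm{KL}\big[\mathbb P_{\theta|s^*(\mathbb Q)},\,\mathbb P_{\theta|s^*(\mathbb Q_{\epsilon,y})}\big]\Big|_{\epsilon=0}=0
\qquad\text{for every }y\in\mathcal X. \tag{2}
$$

*In particular, the supremum of this derivative over $y$ is finite. The same conclusions hold if Assumptions 6–10 are replaced by the existence of $\mathrm{IF}(y;\mathbb Q)$ for every $y$.*

*Proof.* See Appendices A.2 and A.3. ∎

**Proof Sketch.** Moving a distance $d$ from $s_0$ raises the first term of (1) by at least a multiple of $d^2$. It lowers the second by at most a multiple of $\epsilon d$. Hence the summary moves by $O(\epsilon)$, and the negative log-likelihood changes by $\Delta=O(\epsilon)$. The KL divergence is at most the posterior mean of $e^{-\Delta}-1+\Delta$, which has no linear term.

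### 3.2 Relation to the Original Statement

Assumptions 1–9 are those of Khoo et al. (2026). Their tenth assumption is non-singularity of

$$
M=\int\nabla^2\xi_z(s_0)\,p_{s_0}(z)\,dz. \tag{3}
$$

They then take the influence function to exist and express it through $M^{-1}$. The formula they quote concerns a target inside the model, $\mathbb Q=\mathbb P_{x|s_0}$. It presupposes an interior minimizer that varies continuously with $\epsilon$, and differentiation under the integral sign. In that setting $M=\nabla^2F(s_0)$, and our Assumption 10 holds.

For a general target, the Hessian must be averaged under $\mathbb Q$ rather than $\mathbb P_{x|s_0}$. Our Assumption 10 does this and states the tacit conditions on the minimizer. Some such correction is unavoidable: Appendix B gives a Gaussian example that satisfies all ten assumptions as printed and has an infinite derivative.

The correction loses no case covered by the original argument. That argument requires the influence function to exist, and the last sentence of Theorem 3.1 applies whenever it does.

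## 4. Related Works

The robustness theorem and its setting are due to Khoo et al. (2026). We retain their mean value bound on the log-likelihood, and our Lipschitz bound on $\xi_y$ is the integrated form of their gradient bound. Influence functions for minimum scoring rule estimators are discussed by Dawid and Musio (2014), and for the MMD by Briol et al. (2019). In their place we use a standard comparison argument from perturbation analysis (Bonnans and Shapiro, 2000, Proposition 4.32), which we write out in full.

Sprungk (2020, Theorem 11) bounds the KL divergence between posteriors by estimating the log-likelihood term and the normalizing constant separately. Cvetković and Lie (2025) refine such bounds. We keep the two terms together so that they cancel. The locally quadratic behaviour of the KL divergence is classical (Kullback, 1959) and has long been used in Bayesian sensitivity analysis (McCulloch, 1989; van der Linde, 2007). Our contribution is to combine these familiar ideas into a direct proof, under the first-moment condition of the original theorem.

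## 5. Conclusion

Robustness of the MDS posterior follows from one comparison of objective values and one elementary bound on the KL divergence. The proof also shows that the derivative in question is zero.

**Limitations.** Property (2) holds for any summary that has an influence function, including the mean, so by itself it is a weak notion of robustness. The benefit of the MMD is that the constant in Lemma A.2 does not depend on $y$. We do not treat the separate consistency theorem of Khoo et al. (2026).

## A. Assumptions and Proof for Theorem 3.1

### A.1 Assumptions

The first group concerns the posterior and the summary space.

1. $\mathbb P_{\theta|s}(d\theta)\propto e^{-\Phi_s(\theta)}\mu(d\theta)$, with $\Phi_s$ real-valued.
2. $\operatorname{ess\,inf}_\mu\Phi_s=0$ for each $s$.
3. The map $s\mapsto\Phi_s(\theta)$ is differentiable for each $\theta$.
4. Each compact $K\subseteq\mathcal S$ admits $g_K\in L^1(\mu)$ with $\sup_{s\in K}\|\nabla_s\Phi_s(\theta)\|\le g_K(\theta)$.
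5. $\mathcal S$ is convex.

The second group concerns the minimization problem.

6. $\kappa:=\sup|k|<\infty$.
7. Each $\mathbb P_{x|s}$ has a Lebesgue density $p_s$.
8. The map $s\mapsto p_s(x)$ is $C^2$ for each $x$.
9. $B:=\sum_{i=1}^{d_s}\int\sup_{s\in\mathcal S}|\partial p_s(x)/\partial s^i|\,dx<\infty$.
10. The minimizer is non-degenerate: $s_0$ is interior, $F$ is twice differentiable at $s_0$ with non-singular Hessian, and $s_\epsilon\to s_0$ as $\epsilon\downarrow0$ for each $y$.

*Remark A.1.* The convergence in Assumption 10 is automatic if, for example, $\mathcal S$ is compact and $s_0$ is the only minimizer of $F$. Indeed, $F$ is continuous by (4) below. Also, (1) and $0\le\xi_y\le4\kappa$ give $F(s_\epsilon)-F(s_0)\le4\kappa\epsilon/(1-\epsilon)$.

### A.2 Summary Displacement Lemma

**Lemma A.2.** *Under Assumptions 5–10 there is a constant $C$ such that, for each $y$, we have $\|s_\epsilon-s_0\|\le C\epsilon$ for all sufficiently small $\epsilon$.*

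*Proof.* The formula for $\xi_y$ and the mean value theorem give

$$
|\xi_y(s)-\xi_y(t)|\le4\kappa\int|p_s(z)-p_t(z)|\,dz\le4\kappa B\|s-t\|. \tag{4}
$$

At an interior minimum the gradient vanishes and a non-singular Hessian is positive definite. By Taylor's theorem, there is $c>0$ with $F(s)-F(s_0)\ge c\|s-s_0\|^2$ near $s_0$. For small $\epsilon$ this applies to $s_\epsilon$. Comparing the values of (1) at $s_\epsilon$ and $s_0$ then yields

$$
\begin{aligned}
(1-\epsilon)\,c\,\|s_\epsilon-s_0\|^2
&\le(1-\epsilon)\big[F(s_\epsilon)-F(s_0)\big]\\
&\le\epsilon\big[\xi_y(s_0)-\xi_y(s_\epsilon)\big]
\le4\kappa B\epsilon\,\|s_\epsilon-s_0\|.
\end{aligned}
$$

Restricting to $\epsilon\le1/2$, we may take $C=8\kappa B/c$. ∎

### A.3 Proof of Theorem 3.1 (Robustness)

Fix $y$ and a sequence $\epsilon_n\downarrow0$. After discarding finitely many terms, $\|s_{\epsilon_n}-s_0\|\le C\epsilon_n$ for some $C$. This is Lemma A.2, or, under the alternative hypothesis, the definition of the influence function.

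The segments from $s_0$ to the points $s_{\epsilon_n}$ lie in $\mathcal S$ and shrink to $s_0$, so their union $K$ is compact. By the mean value theorem,

$$
\Delta_n:=\Phi_{s_{\epsilon_n}}-\Phi_{s_0}
\qquad\text{satisfies}\qquad
|\Delta_n|\le C\epsilon_n\,g_K. \tag{5}
$$

Let $Z=\int e^{-\Phi_{s_0}}d\mu>0$, and let $\mathbb E$ denote expectation under $\mathbb P_{\theta|s_0}$. This posterior has $\mu$-density at most $1/Z$, so $\mathbb E|\Delta_n|<\infty$. Relative to it, the contaminated posterior has density $e^{-\Delta_n}/\mathbb Ee^{-\Delta_n}$. Hence, by $\log u\le u-1$,

$$
0\le\mathrm{KL}\big[\mathbb P_{\theta|s_0},\mathbb P_{\theta|s_{\epsilon_n}}\big]
=\mathbb E\Delta_n+\log\mathbb Ee^{-\Delta_n}
\le\frac1Z\int R_n\,d\mu, \tag{6}
$$

where $R_n=e^{-\Phi_{s_0}}\big(e^{-\Delta_n}-1+\Delta_n\big)$.

For $\mu$-almost every $\theta$, (5) gives $R_n(\theta)=O(\epsilon_n^2)$, so $R_n(\theta)/\epsilon_n\to0$. Moreover, $e^{-u}$ is $1$-Lipschitz and at most $1$ on $[0,\infty)$. By Assumption 2, almost everywhere,

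$$
|R_n|\le\big|e^{-\Phi_{s_{\epsilon_n}}}-e^{-\Phi_{s_0}}\big|+e^{-\Phi_{s_0}}|\Delta_n|
\le2|\Delta_n|\le2C\epsilon_n\,g_K.
$$

Dominated convergence, applied to $R_n/\epsilon_n$, shows that the divergence in (6) is $o(\epsilon_n)$. The sequence was arbitrary and the divergence vanishes at $\epsilon=0$, which proves (2). ∎

## B. Why Non-Degeneracy Is Needed

This appendix supports Section 3.2 and plays no part in the proof. Take $\mathcal X=\Theta=\mathbb R$, $\mathcal S=[-2,2]$, and

$$
\mu=\mathcal N(0,1),\quad
\Phi_s(\theta)=\tfrac12(\theta-s)^2,\quad
\mathbb P_{x|s}=\mathcal N(s,\tfrac12),\quad
k(x,x')=e^{-(x-x')^2}.
$$

Assumptions 1–9 hold, with $g_K(\theta)=|\theta|+2$. The posterior is $\mathcal N(s/2,1/2)$, and Gaussian integration gives

$$
\mathrm{KL}[\mathbb P_{\theta|s},\mathbb P_{\theta|t}]=\tfrac14(s-t)^2,
\qquad
\xi_y(s)=1+\tfrac1{\sqrt3}-\sqrt2\,e^{-(y-s)^2/2}.
$$

Whatever the value of $s_0$, the quantity (3) is

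$$
M=\sqrt{2/\pi}\int(1-u^2)e^{-3u^2/2}\,du=\frac4{3\sqrt3}\ne0.
$$

So the printed tenth assumption of Khoo et al. (2026) holds for every target $\mathbb Q$.

**A flat minimum.** Let $\mathbb Q=\frac12(\delta_{-1}+\delta_1)$ and $y=1$. By (1), $s_\epsilon$ maximizes $e^{-s^2/2}(\cosh s+\epsilon\sinh s)$. For $0\le\epsilon<1$, the logarithmic derivative of this function is

$$
\tanh(s+\operatorname{artanh}\epsilon)-s.
$$

It is strictly decreasing, positive at $-1$ and negative at $1$. Thus $s_\epsilon$ is unique, is interior, and solves

$$
\operatorname{artanh}s_\epsilon-s_\epsilon=\operatorname{artanh}\epsilon.
$$

It follows that $s_0=0$ and $s_\epsilon\sim(3\epsilon)^{1/3}$. The KL divergence is asymptotic to $(3\epsilon)^{2/3}/4$, so its derivative at zero is $+\infty$. The only part of Assumption 10 that fails is non-singularity, since $F''(0)=0$.

**Tied minima.** Let $\mathbb Q=\frac12(\delta_{-2}+\delta_2)$ and $y=2$. Now $s_\epsilon$ maximizes $e^{-s^2/2}(\cosh2s+\epsilon\sinh2s)$. At $\epsilon=0$ the logarithmic derivative is $2\tanh2s-s$. This function is odd, strictly concave on $(0,\infty)$, increasing at $0$ and negative at $2$. Hence $F$ has exactly two minimizers $\pm b$, with $0<b<2$ and $F''(\pm b)>0$.

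Suppose $s_0=-b$; the other choice is symmetric, with $y=-2$. For $\epsilon>0$, every $s>0$ has a better objective value than $-s$, so $s_\epsilon\ge0$. The KL divergence is then at least $b^2/4$, and the derivative is again infinite. Here the only part of Assumption 10 that fails is $s_\epsilon\to s_0$.
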